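# Cause-effect inference through spectral independence: sharp moment conditions and error rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When one time series is a linearly filtered version of another, the *Spectral Independence Criterion* (SIC) decides which is the cause from their power spectra. Besserve et al. (2021) gave an identifiability theorem for long filters with independent, centered coefficients having three moments. It comes with no rate, and does not say which assumptions are needed. We show that one moment suffices, without centering, and that no lower moment does. For centered coefficients, two moments make the error probabilities summable. For sub-Gaussian coefficients they are exponentially small. Both orders of integrability are optimal. For symmetric power-law tails with finite variance we obtain the exact asymptotics of the error probability. Finally, for isotropic filters and a cause whose spectrum has a small coefficient of variation $\delta$, the error exponent is $\frac1{\sqrt2}\log\frac1\delta+O(\log\log\frac1\delta)$. This quantifies the benefit of whitening.

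## 1. Introduction

A deterministic, invertible filter explains a pair of time series equally well in both directions. Shajarisales et al. (2015) broke this symmetry using the principle of independent causal mechanisms (Janzing and Schölkopf, 2010). They attach a *Spectral Dependency Ratio* (SDR) to each direction and select the larger one. They proved that the forward SDR of an isotropic random filter concentrates near one, and that the product of the two SDRs is below one.

These two facts do not suffice for identifiability. The closest earlier result is Theorem 3 of Besserve et al. (2021), which is the strongest guarantee for this rule that we know of. It asserts that the error probability tends to zero with the filter length $m$, for i.i.d. centered coefficients with a finite third moment. Its proof combines the central limit theorem of Janzing et al. (2017) with a concentration bound for the forward SDR. That bound assumes spherical symmetry, which among i.i.d. laws covers only the Gaussian.

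Here we analyze the error event directly. Section 2 describes the setting. Section 3 gives optimal moment conditions, and exact asymptotics for heavy tails. Section 4 treats the error exponent of isotropic filters. The proofs are in Appendix A and use neither of the earlier concentration bounds.

## 2. Background and model description

### 2.1 Stationary sequences and linear filters

Write $u=e^{-2\pi i\nu}$, and let $\langle\cdot\rangle$ be the average over $\nu\in[-1/2,1/2]$. By Parseval's identity, we may use $\|\cdot\|$ for both the $L^2$ norm on the circle and the Euclidean norm of coefficients.

**Assumption 1.** The cause $\mathbf X$ is real, centered and weakly stationary. It has an absolutely summable autocovariance and a strictly positive power spectral density (PSD) $S_{xx}$. The effect is $Y_t=\sum_{j=0}^{m-1}b_jX_{t-j}$, with $b\in\mathbb R^m$.

This assumption holds throughout, and the cause does not depend on $m$. Set
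$$P(u)=\sum_jb_ju^j,\qquad w=\frac{|P|^2}{\|b\|^2},\qquad s=\frac{S_{xx}}{\langle S_{xx}\rangle}=\sum_{k\in\mathbb Z}\gamma_ku^k .$$
Thus $\gamma$ is the autocorrelation of the cause. The coefficient of variation of its PSD is $\delta=\|s-1\|$. The cause is *white* if $\delta=0$.

### 2.2 Inference algorithm

Since $S_{yy}=|P|^2S_{xx}$, the two SDRs are
$$\rho_{\mathbf X\to\mathbf Y}=\frac{\langle S_{yy}\rangle}{\langle S_{xx}\rangle\langle S_{yy}/S_{xx}\rangle}=\langle sw\rangle,\qquad \rho_{\mathbf Y\to\mathbf X}=\frac1{\langle sw\rangle\langle1/w\rangle}.\tag{1}$$
If $P$ vanishes somewhere on the circle, the second ratio is zero. SIC returns the direction with the larger ratio. Counting ties against it, an *error* is the event
$$\rho_{\mathbf X\to\mathbf Y}/\rho_{\mathbf Y\to\mathbf X}=\langle sw\rangle^2\langle1/w\rangle\le1.\tag{2}$$
We also count $b=0$ as an error. We write $p_m$ for the probability of an error.

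## 3. Identifiability results

### 3.1 Generative model

In this section the $b_j$ are independent copies of a non-constant real random variable $B$. We write $\sigma^2$ for its variance and $B'$ for an independent copy. The positive constants $c,C$ may depend on the law of $B$ and on the cause.

### 3.2 Necessary conditions for an error

Define
$$Q=\sum_{i\ne j}\gamma_{i-j}b_ib_j,\qquad V=\langle|P|^2\rangle-\langle|P|\rangle^2 .$$
The first quantity measures the violation of spectral independence. The second is the variance of the gain across frequencies.

**Lemma 1.** An error with $b\ne0$ implies both $\langle1/w\rangle\le(\min s)^{-2}$ and $-Q\ge V/2$.

The second condition is useful because $V$ can be bounded below without any moment assumption.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. If $\mathbb P(|B|\le T)\ge3/4$ and $v_T=\operatorname{Var}(B\mid|B|\le T)>0$, then
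$$\mathbb P(V<c_0v_Tm)\le C_Te^{-c_Tm}.$$

### 3.3 Identifiability of the generative model

**Theorem 1 (Identifiability and rates).**

(a) If $\mathbb E|B|<\infty$, then $p_m\to0$.

(b) If $\mathbb EB=0$ and $\mathbb E|B|^r<\infty$ for some $r\ge2$, then $\sum_m m^{r-2}p_m<\infty$.

(c) If $\mathbb Ee^{\theta B^2}<\infty$ for some $\theta>0$, then $p_m\le Ce^{-cm}$.

By (b) and the Borel–Cantelli lemma, centered coefficients of finite variance almost surely produce an error for only finitely many $m$. Under the hypotheses of Besserve et al. (2021), their conclusion $p_m\to0$ improves to $\sum mp_m<\infty$.

**Theorem 2 (Optimality).** Fix any non-white cause.

(a) There is a symmetric $B$ with $\mathbb E|B|^r<\infty$ for all $r\in(0,1)$ and $\limsup p_m>0$.

(b) If $B$ is symmetric with finite variance and $r\ge2$, then $\sum m^{r-2}p_m<\infty$ if and only if $\mathbb E|B|^r<\infty$. For each $r\in(0,2)$, there is a symmetric $B$ with $\mathbb E|B|^r<\infty$ and $\sum p_m=\infty$.

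(c) If $B$ is symmetric and $\mathbb P(|B|>t)=e^{-t^\beta}$ with $0<\beta<2$, then $p_m=e^{-o(m)}$.

### 3.4 Power-law coefficients

For tails such as those of Student's distributions, the error probability can be computed to first order.

**Theorem 3 (Exact asymptotics).** Let $B$ be symmetric with $\mathbb P(|B|>t)\sim\kappa t^{-\alpha}$, where $\kappa>0$ and $\alpha>2$. For every non-white cause,
$$p_m\sim\frac{\alpha\kappa^2}{2}\Big(\frac2{\sigma^2}\Big)^{\alpha}\Big(\sum_{k\ge1}|\gamma_k|^\alpha\Big)\frac{\log m}{m^{\alpha-1}} .$$

The proof also identifies the typical error. It is caused by a single pair of coefficients with $\gamma_kb_jb_{j+k}\le-\sigma^2m/2$.

## 4. Whitening and the error exponent

We turn to the spherically symmetric model of the two earlier papers, in which $b/\|b\|$ is uniform on the sphere. Besserve et al. (2021) found experimentally that SIC performs better when both series are passed through a whitening filter. A fixed filter of this kind changes $s$ and leaves $w$ unchanged. The next theorem measures the gain.

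**Theorem 4 (Error exponent).** Let $b/\|b\|$ be uniform on the sphere.

(a) For every non-white cause, $e^{-Cm}\le p_m\le e^{-cm}$ for all large $m$.

(b) For each $d<1/2$ there are $C_d,\delta_d>0$ with the following property. For every cause with $\|s-1\|_\infty\le d$ and $0<\delta\le\delta_d$, and all large $m$,
$$\Big|-\frac1m\log p_m-\frac1{\sqrt2}\log\frac1\delta\Big|\le C_d\log\log\frac1\delta .$$
The upper bound on $p_m$ holds as soon as $m\ge1+\log^3(1/\delta)$.

An error forces the gain to be nearly flat. Conversely, every filter that nearly whitens the cause produces an error. The proof shows that these two events have the same exponent to leading order.

## 5. Discussion

SIC identifies the causal direction of a long random filter once the coefficients have a first moment. The speed depends on their tails, and ranges from polynomial to exponential.

As in Besserve et al. (2021), the results concern population spectra without noise. The converses are proved for symmetric laws. Theorem 4 determines the exponent only to leading order as $\delta\to0$, and we have not shown that $m^{-1}\log p_m$ converges for a fixed cause.

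## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The first claim follows from (2) and $\langle sw\rangle\ge\min s$. For the second, put $\mu=\langle\sqrt w\rangle$. Jensen's inequality gives $\langle1/w\rangle\ge\mu^{-2}$, so (2) implies $\langle sw\rangle\le\mu\le(1+\mu^2)/2$. Now use $Q=\|b\|^2(\langle sw\rangle-1)$ and $V=\|b\|^2(1-\mu^2)$. ∎

Let $Z,Z'$ be independent standard complex Gaussians. Part (ii) below adapts the asymptotic independence of frequencies used by Janzing et al. (2017).

**Lemma 3.** Let $\phi:\mathbb C^2\to\mathbb R$ be bounded, with bounded first and second derivatives. Set
$$\Phi(b)=\iint\phi\big(P(u)/\sqrt m,\,P(u')/\sqrt m\big)\,d\nu\,d\nu'.$$

(i) $\Phi$ is $C_\phi/\sqrt m$-Lipschitz. If the $b_j$ are independent and each lies in some interval of length $2T$, then $\mathbb P(|\Phi-\mathbb E\Phi|>\theta)\le2e^{-c\theta^2m}$, with $c=c(\phi,T)$.

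(ii) Let $\xi_j$ be i.i.d., centered, with finite variance $v$. Let $J_m\subset\{0,\dots,m-1\}$ satisfy $|J_m|/m\to q$. Then, in measure with respect to $(\nu,\nu')$,
$$\sup_{a\in\mathbb C^2}\Big|\mathbb E\phi\Big(a+\frac1{\sqrt m}\sum_{j\in J_m}\xi_j(u^j,u'^j)\Big)-\mathbb E\phi\big(a+\sqrt{qv}\,(Z,Z')\big)\Big|\to0 .$$

*Proof.* (i) Parseval's identity gives $\|\nabla\Phi\|\le C_\phi/\sqrt m$, and clearly $|\partial_j^2\Phi|\le C/m$. Changing coordinate $j$ therefore changes $\Phi(b)$ by at most $2T|\partial_j\Phi(b)|+CT^2/m$. The squares of these bounds sum to $O(1/m)$.

Theorem 6.7 of Boucheron et al. (2013) states that a function of independent variables with $\sum_j(\Phi-\inf_{b_j}\Phi)^2\le v_0$ satisfies $\mathbb P(\Phi>\mathbb E\Phi+\theta)\le e^{-\theta^2/(2v_0)}$. Apply it to $\pm\Phi$.

(ii) The covariance matrix of the sum is a real-linear function of the five numbers $m^{-1}\sum_{j\in J_m}x^j$, where $x\in\{1,u^2,u'^2,uu',u\bar u'\}$. The last four have $L^2$ norm at most $m^{-1/2}$. So the covariance converges in measure to that of $\sqrt{qv}(Z,Z')$. Apply Lindeberg's theorem along almost everywhere convergent subsequences. Weak convergence is uniform over the translates of a bounded Lipschitz function. ∎

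**Proof of Lemma 2.** The density of $|a+Z|$ is bounded uniformly in $a$, because a circle meets each unit square in length at most 4. Hence there is an absolute $\eta>0$ such that
$$\mathbb P\big(\big||a+Z|-|a'+Z'|\big|\le3\eta\big)\le1/4\quad\text{for all }a,a'.$$
Put $\tau=\sqrt{v_T/2}$. By mollification, choose $\phi$ as in Lemma 3 with values in $[0,1]$, equal to 1 where $||z|-|z'||\le\eta\tau$ and to 0 where $||z|-|z'||\ge3\eta\tau$.

Except with exponentially small probability, at least $\lceil m/2\rceil$ indices satisfy $|b_j|\le T$. Let $J$ consist of the first $\lceil m/2\rceil$ of them. Condition on $J$ and on the coefficients outside $J$. Those in $J$ are then i.i.d., bounded by $T$, with variance $v_T$.

By Lemma 3(ii), the conditional mean of $\Phi$ is at most $1/4+o(1)$, uniformly in the conditioning. By Lemma 3(i), $\Phi\le1/2$ except with exponentially small probability. In that case
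$$V=\tfrac12\iint(|P(u)|-|P(u')|)^2\,d\nu\,d\nu'\ge\eta^2\tau^2m/4.\qquad∎$$

### A.2 Proof of Theorem 1

**Part (a), infinite variance.** We have $\mathbb E|Q|\le m\|\gamma\|_1(\mathbb E|B|)^2$. Lemmas 1 and 2 and Markov's inequality give
$$\limsup_mp_m\le\frac{2\|\gamma\|_1(\mathbb E|B|)^2}{c_0v_T}.$$
Since $v_T\to\infty$ as $T\to\infty$, the limit is zero.

**Part (a), finite variance, and part (c).** Let $A=2/(\sigma\min s)^2$. Since $\mathbb E|Z|^{-2}=\infty$, we can choose $\eta>0$ so that $\phi(z)=1/(\eta+|z|^2)$ satisfies $\mathbb E\phi(\sigma Z)>A+3$. Put $\tilde b_j=b_j1_{|b_j|\le T}$.

Fix $T$ so large that $C_\phi^2\,\mathbb EB^21_{|B|>T}<1$ and $\mathbb E\Phi(\tilde b)>A+2$ for all large $m$. The second condition follows from Lemma 3(ii). The mean of $\tilde b_j$ plays no role there, because $m^{-1/2}\sum_{j<m}u^j\to0$ for $u\ne1$.

Consider the three events
$$\Phi(\tilde b)<\mathbb E\Phi(\tilde b)-1,\qquad\|b\|^2<\sigma^2m/2,\qquad C_\phi^2\|b-\tilde b\|^2>m .$$
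Outside them, $\langle1/w\rangle\ge\|b\|^2\Phi(b)/m>(\min s)^{-2}$, so Lemma 1 excludes an error. The first two events have exponentially small probability, by Lemma 3(i) and Chernoff's bound. The probability of the third tends to zero by the law of large numbers. Under the hypothesis of (c), it is exponentially small by Chernoff's bound.

**Part (b).** We follow the pattern of Baum and Katz (1965). Write $Q=2\sum_{k\ge1}\gamma_kR_k$, where $R_k=\sum_jb_jb_{j+k}$. The pairs $\{j,j+k\}$ split into two matchings. So $R_k$ splits into two sums, each of at most $m$ independent copies of the centered variable $BB'$.

For independent centered $\xi_i$ of total variance at most $v$, the Fuk–Nagaev (1971) inequality gives
$$\mathbb P\big(|\textstyle\sum\xi_i|\ge x,\ \max|\xi_i|\le x/\lambda\big)\le2(e\lambda v/x^2)^\lambda .$$
Hence, for $\lambda\ge1$,
$$\mathbb P\big(|R_k|\ge x,\ \max_j|b_jb_{j+k}|\le x/(2\lambda)\big)\le C_\lambda(m/x^2)^\lambda.\tag{3}$$
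Add a union bound for the maximum and integrate over $x\ge\theta m$. Uniformly in $k$,
$$\tfrac1m\mathbb E(|R_k|-\theta m)_+\le\Delta_m:=2\lambda\,\mathbb E\big[|BB'|\,1_{|BB'|>\theta m/(2\lambda)}\big]+C_{\lambda,\theta}\,m^{-\lambda}.\tag{4}$$

By Lemmas 1 and 2, we can fix $\theta>0$ so that, outside an event of exponentially small probability, an error implies
$$\sum_{k\ge1}|\gamma_k|(|R_k|-\theta m)_+\ge\theta m.\tag{5}$$
Markov's inequality gives $p_m\le C\Delta_m+Ce^{-cm}$. With $\lambda=r$, we get $\sum m^{r-2}\Delta_m\le C(1+\mathbb E|BB'|^r)<\infty$. ∎

### A.3 Proof of Theorem 2

Suppose that $P=b_ju^j(1+f)$ with $b_j\ne0$ and $\|f\|_\infty\le1/2$. Then $\langle f\rangle=0$ and $\langle sf\rangle=b_j^{-1}\sum_{l\ne0}\gamma_lb_{j+l}$. Taylor's formula gives
$$\begin{aligned}\log\frac{\rho_{\mathbf X\to\mathbf Y}}{\rho_{\mathbf Y\to\mathbf X}}&=2\log\langle s|1+f|^2\rangle+\log\langle|1+f|^{-2}\rangle-\log\langle|1+f|^2\rangle\\&=4\langle sf\rangle+2\langle s|f|^2\rangle+2\langle f^2\rangle+O\big(\langle sf\rangle^2+\|f\|_\infty\|f\|^2\big).\end{aligned}\tag{6}$$
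In particular, this is at most $4\langle sf\rangle+C_1\|f\|^2$.

We also use the Salem–Zygmund (1954) inequality. For fixed $a\in\mathbb R^m$ and independent uniform signs, $\|\sum\pm a_ju^j\|_\infty\le C\|a\|\sqrt{\log m}$ with probability $1-o(1)$, uniformly in $a$.

We claim that for symmetric $B$, a large constant $C_2$, all large $m$ and every $y>0$,
$$p_m\ge\frac m{10}\,\mathbb P(\|b\|^2\le y)\;\mathbb P\big(|B|\ge C_2|B'|,\ |BB'|\ge C_2y,\ B^2\ge C_2y\log m\big).\tag{7}$$

Fix $k\ge1$ with $\gamma_k\ne0$. Suppose that $(b_j,b_{j+k})$ satisfies the three conditions on $(B,B')$, and that the other squared coefficients sum to at most $y$. These events are disjoint for different $j$, since $|b_j|$ is the unique maximum.

Condition on all absolute values. With probability at least $1/4$,
$$\gamma_kb_jb_{j+k}<0\quad\text{and}\quad b_j\sum_{l\ne0,k}\gamma_lb_{j+l}\le0 .$$
With probability $1-o(1)$, we also have $\|f\|_\infty\le1/2$. When all of this holds,
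$$\langle sf\rangle\le-|\gamma_k|\,|b_{j+k}/b_j|,\qquad\|f\|^2\le(2/C_2)\,|b_{j+k}/b_j|,$$
so (6) is negative. Summing over the $m-k$ positions proves (7).

**(a)** Let $m_1=4$, $M_i=m_i\log m_i$ and $m_{i+1}=\lceil\exp(M_i^3)\rceil$. Let $|B|=M_i$ with probability $1/m_i$, and $|B|=1$ otherwise. All moments of order below one are finite.

Take $m=m_i$ and $y=mM_{i-1}^2$. Then $\mathbb P(\|b\|^2\le y)\ge(1-2/m)^m$. For large $i$, the event $\{|B|=M_i,\ |B'|=1\}$ satisfies the conditions in (7), and its probability is at least $1/(2m)$.

**(b)** Sufficiency is Theorem 1(b). For necessity, take $y=2\sigma^2m$ and restrict $|B'|$ to a compact subset of $(0,\infty)$ of positive probability. Then (7) gives $p_m\ge cm\,\mathbb P(|B|\ge Cm)$, so $\sum m^{r-2}p_m<\infty$ forces $\mathbb E|B|^r<\infty$.

For $r<2$, take $\mathbb P(|B|>t)=t^{-\alpha}$ for $t\ge1$, with $r<\alpha<2$. Then $\|b\|^2/m^{2/\alpha}$ is tight. The same argument with $y=Cm^{2/\alpha}$ gives $p_m\ge c/m$.

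**(c)** Take $y=2\sigma^2m$, $|B'|\in[\sqrt m,2\sqrt m]$ and $|B|\ge C\sqrt{m\log m}$. Then (7) gives $p_m\ge\exp(-C(m\log m)^{\beta/2})$. ∎

### A.4 Proof of Theorem 3

The dominant role of the products $b_jb_{j+k}$ is familiar from heavy-tailed sample autocovariances (Davis and Resnick, 1986).

Integration by parts gives
$$\mathbb E|B|^\alpha1_{y_1<|B|\le y_2}=(\alpha\kappa+o(1))\log(y_2/y_1)+O(1)\qquad(y_1\to\infty).$$
Split the event $|BB'|>x$ according to the smaller of $|B|$ and $|B'|$. The range $[\log x,\sqrt x/\log^2x]$ contributes $(1+o(1))\alpha\kappa^2x^{-\alpha}\log x$. All other values contribute $O(x^{-\alpha}\log\log x)$. Thus
$$\mathbb P(|BB'|>x)\sim\alpha\kappa^2x^{-\alpha}\log x .$$

Put $\pi_m=m^{1-\alpha}\log m$. Take $\theta$ as in (5) and $\lambda=\alpha$, so that $\Delta_m=O(\pi_m)$. Fix an integer $k_0$ and $0<\eta<\min(\theta/(2\alpha),\sigma^2/2)$. For $1\le k\le k_0$, let $A_{jk}=\{|b_jb_{j+k}|>\eta m\}$.

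**Errors outside the events $A_{jk}$.** By (3), the probability that no $A_{jk}$ occurs and yet $|R_k|\ge\theta m$ for some $k\le k_0$ is $o(\pi_m)$. Applying Markov's inequality to the remaining terms of (5) gives
$$\mathbb P\Big(\text{error}\setminus\bigcup A_{jk}\Big)\le C\pi_m\sum_{k>k_0}|\gamma_k|+o(\pi_m),$$
with $C$ independent of $k_0$.

**Errors on $A_{jk}$.** Condition on $A_{jk}$. All estimates below are uniform in $j$. The variable $\Xi=b_jb_{j+k}/m$ converges in law to the symmetric law with $\mathbb P(|\Xi|>x)=(x/\eta)^{-\alpha}$ for $x\ge\eta$.

Let $b_i$ be the member of the pair with the larger modulus. By the decomposition above, the other member is $o_P(\sqrt m)$, while $|b_i|=o_P(m)$ and $\sqrt{m\log m}=o_P(|b_i|)$. The other $m-2$ coefficients keep their original law.

Write $P=b_iu^i(1+f)$. The Salem–Zygmund inequality gives $\|f\|_\infty=o_P(1)$. Sums restricted to the other $m-2$ coefficients satisfy, by their variances,
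$$\sum_l\gamma_lb_{i+l}=O_P(1),\qquad\sum_{l\ne l'}\gamma_{l-l'}b_lb_{l'}=O_P(\sqrt m),\qquad\sum_lb_{i+l}b_{i-l}=O_P(\sqrt m).$$
Consequently,
$$b_i^2\langle sf\rangle=m\gamma_k\Xi+o_P(m),\qquad b_i^2\langle s|f|^2\rangle=\sigma^2m+o_P(m),\qquad b_i^2\langle f^2\rangle=o_P(m).$$
The remainder in (6) is $o_P(m/b_i^2)$. Therefore
$$\frac{b_i^2}m\log\frac{\rho_{\mathbf X\to\mathbf Y}}{\rho_{\mathbf Y\to\mathbf X}}=4\gamma_k\Xi+2\sigma^2+o_P(1).$$
Since $|\gamma_k|\le1$ and $\eta<\sigma^2/2$, it follows that
$$\mathbb P(\text{error}\cap A_{jk})=\Big(\frac{\alpha\kappa^2}2\Big(\frac{2|\gamma_k|}{\sigma^2}\Big)^\alpha+o(1)\Big)\frac{\pi_m}m .$$

Given $A_{jk}$, another event $A_{j'k'}$ occurs with probability $o(1)$. Indeed, the at most $4k_0$ overlapping pairs have products $o_P(m)$, and the disjoint pairs contribute probability $O(\pi_m)$ in total. We may therefore sum over $j$ and $k\le k_0$, with error $o(\pi_m)$. Letting $k_0\to\infty$ completes the proof. ∎

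### A.5 Nearly flat isotropic filters

Let $b/\|b\|$ be uniform on the sphere, and put $n=m-1$. Almost surely,
$$P(u)=\beta\prod_{i\in J}(u-z_i)\prod_{j\notin J}(1-z_ju),$$
where the *nodes* $z_1,\dots,z_n$ are distinct nonzero points of the open unit disc. The minimum-phase polynomial $F(u)=\prod_{j=1}^n(1-z_ju)$ satisfies $|P|=|\beta||F|$ on the circle.

In this subsection $L=\log(1/\varepsilon)$ exceeds a large absolute constant. Constants without subscripts are absolute.

**Proposition 1.**

(i) If $n\ge L^3$, then $\mathbb P(\langle1/w\rangle\le1+\varepsilon^2)\le\varepsilon^{n/\sqrt2}L^{Cn}$.

(ii) Let $F_0$ be a power series with real, absolutely summable coefficients. Suppose that $F_0(0)=1$ and $1/M\le|F_0|\le M$ on the closed disc. Then $\mathbb P(\|F-F_0\|_\infty\le\varepsilon)\ge\varepsilon^{n/\sqrt2}L^{-C_Mn}$ for all large $n$.

We compute volumes in root coordinates, as do Chern and Vaaler (2001). The other classical ideas used are Fekete's extremal configurations, Onsager's regularization of Coulomb energies, and Beurling's circular projection (see Garnett and Marshall, 2005).

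#### The law of $F$

An *orbit* is a real node or a conjugate pair of nodes. A set of indices is *closed* if it is a union of orbits. Write $\varrho(z,z')=|z-z'|/|1-z\bar z'|$ and $\varrho_{ij}=\varrho(z_i,z_j)$. Recall that $\varrho(z,z')\ge\varrho(|z|,|z'|)$.

Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. The $n$ free coefficients of $F$ have density
$$\frac{2}{m\,\omega_m}\,\|F\|^{-m}\sum_{J\text{ closed}}\ \prod_{i\in J,\,j\notin J}\varrho_{ij}^{-1},\qquad\text{where }\ \frac2{m\,\omega_m}=n^{n/2}e^{O(n)}.\tag{8}$$

To see this, take $b$ uniform in the unit ball. Write $P=\beta AD$, where $A$ and $D$ are the two products above. The differential of $P$ is $\beta\dot AD+A(\dot\beta D+\beta\dot D)$. Division with remainder by the monic polynomial $A$ shows that its determinant has modulus
$$|\beta|^n\prod_{i\in J}|D(z_i)|=|\beta|^n\prod_{i\in J,\,j\notin J}|1-z_i\bar z_j| .$$
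The Jacobian of $(A,D)\mapsto F$ is the resultant $\prod_{i\in J,j\notin J}|z_i-z_j|$. Integrating over $|\beta|\le1/\|F\|$ and summing over the preimages of $F$ gives (8).

#### Energies

Let $G=-\log\varrho$. For closed $I$, let $\mathcal E(I)$ be the sum of $G(z_i,z_j)$ over unordered pairs of $I$ that lie in different orbits. Define
$$G_*=-\tfrac12\log\big(1-(1-L^{-4})(1-\varrho^2)\big),\qquad\mathcal G(I,I')=\sum_{i\in I,\,j\in I'}G_*(z_i,z_j).$$
The kernel $1-\varrho^2=(1-|z|^2)(1-|z'|^2)/|1-z\bar z'|^2$ is positive semidefinite. By Schur's product theorem, so is $G_*$. Also $0\le G_*\le\min(G,2\log L)$. Hence, for closed $I$,
$$\mathcal G(I,I)\le2\mathcal E(I)+4n\log L.\tag{9}$$

**Lemma 4.** If $0<\lambda\le1$ and $|z_i|\le e^{-\lambda}$ for all $i\in I$, then $\mathcal G(I,I)\ge(1-2/L)|I|^2\lambda$.

*Proof.* Let $\mu$ be the uniform probability on the circle of radius $e^{-\lambda'}$, where $\lambda'=(1-1/L)\lambda$. Its $G$-potential equals $\lambda'$ on and inside that circle.

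The $\varrho$-distance from $z_i$ to the circle is at least
$$\frac{\sinh((\lambda-\lambda')/2)}{\sinh((\lambda+\lambda')/2)}\ge\frac1{3L}.$$
Since $G-G_*\le L^{-4}\varrho^{-2}G$, the $G_*$-potential of $\mu$ at $z_i$ is at least $(1-9/L^2)\lambda'$. Also $\iint G_*\,d\mu\,d\mu\le\lambda'$. Cauchy–Schwarz for the kernel $G_*$ gives $\mathcal G(I,I)\ge(1-9/L^2)^2|I|^2\lambda'$. ∎

#### Proof of Proposition 1(ii)

Let $\mathcal B_k$ be the set of real polynomials $\sum_{j=1}^ka_ju^j$ of sup norm at most $1/(8M)$. Its volume is at least $(c_M/\sqrt k)^k$. This estimate goes back to Kashin, and we include a short proof.

Take standard Gaussian $a_j$. Šidák's (1967) inequality bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. So, with probability at least $(2/3)^{16k}$, the real and imaginary parts are at most $\sqrt k$ in modulus at all $8k$-th roots of unity. Bernstein's inequality then bounds the sup norm by $3\sqrt k$. The Gaussian density is at most one, and rescaling gives the volume bound.

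Put $K=\lceil n/\sqrt2\rceil$, $\lambda=L/K$ and $r=e^{-\lambda}$, so that $r^K=\varepsilon$. Fix a partial sum $F_1$ of $F_0$ with $\|F_1-F_0\|_\infty\le\varepsilon/(4M)$. For large $n$, we have $|F_1|\ge1/(2M)$ on $|u|\le1/r$. Consider the polynomials
$$F(u)=F_1(u)+\varepsilon U_1(u)+(ru)^KU_2(ru),\qquad U_1\in\mathcal B_K,\quad U_2\in\mathcal B_{n-K}.$$
By the maximum principle, each added term has modulus at most $\varepsilon/(8M)$ on $|u|\le1$, and at most $1/(8M)$ on $|u|\le1/r$. Hence $\|F-F_0\|_\infty\le\varepsilon$, and all nodes satisfy $|z_j|\le r$.

These polynomials fill a volume of at least
$$(c_M/\sqrt n)^n\,\varepsilon^Kr^{(K+1)+\dots+n}\ge(c_M/\sqrt n)^n\,\varepsilon^{K+1}e^{-\lambda n^2/4}.$$

To bound the density, assign each orbit to $J$ by a fair coin. The logarithm of the product in (8) then has mean $\frac12\mathcal E(\{1,\dots,n\})$. By (9) and Lemma 4, this is at least $\lambda n^2/4-Cn\log L$. Since $\|F\|\le M+1$, the density (8) is at least $n^{n/2}e^{\lambda n^2/4}L^{-C_Mn}$. Multiplying by the volume proves (ii). ∎

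#### Selecting a set of nodes

Assume now that $n\ge L^3$ and that $F$ is *flat*, meaning $\langle1/w\rangle=\|F\|^2\|1/F\|^2\le1+\varepsilon^2$. Both factors are at least one, because $F$ and $1/F$ are analytic and equal 1 at the origin.

Put $\psi(z)=\sum_jz_j/(z-z_j)$. On the circle, $|\psi|=|F'/F|$. Therefore
$$\|F-1\|\le\varepsilon,\qquad\|1/F\|^2\le2,\qquad\|F'\|\le n\varepsilon,\qquad\langle|\psi|\rangle\le2n\varepsilon.\tag{10}$$

Let $\mathsf K_a(z)=(1-|a|^2)/|1-\bar az|^2$, which is the Poisson kernel when $|z|=1$. On the circle, $\sum_j\mathsf K_{z_j}=n+2\operatorname{Re}\psi$. Let $g\ge0$ be either bounded and harmonic, or subharmonic and continuous on the closed disc. Then
$$\sum_jg(z_j)\le\langle g\,(n+2|\psi|)\rangle.\tag{11}$$

**Lemma 5.** Let $J$ be closed. Put $E=\mathcal E(J)+\mathcal E(J^c)$ and $N_i=1+n(1-|z_i|)$. There is a closed set $I$ such that
$$L|I|-\mathcal E(I)\ge\frac{nL}{\sqrt2}-E+2\sum_{i=1}^n\log N_i-Cn\log L .$$

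*Proof.* **Step 1: depths.** Put $H=E+2n\log L$. Suppose that $l$ nodes satisfy $1-|z_i|\ge\lambda$. At least half of them lie in $J$, or at least half lie in $J^c$. Lemma 4 and (9) give
$$l^2\lambda\le16H.\tag{12}$$
So the $l$-th largest $N_i$ is at most $17nH/l^2$, and $\sum\log N_i\le n\log(17e^2H/n)$.

If $E>nL$, then $2\sum\log N_i\le E/4$, and $I=\emptyset$ works. Assume from now on that $E\le nL$. Then $H\le2nL$ and $\sum\log N_i\le Cn\log L$.

**Step 2: most nodes are good.** The function $h(z)=\langle\mathsf K_z|\psi|\rangle/(n\varepsilon)$ is positive and harmonic, with $h(0)\le2$. Call a node $a$ *good* if $1-|a|<L^3/(2n)$ and $h(a)\le L$. By (12), at most $8n/L$ nodes fail the first condition.

For the second condition, let $\tilde h$ be analytic with real part $h$ and $\tilde h(0)=h(0)$. The harmonic function $g=\operatorname{Re}\big(\tilde h/(\tilde h+L)\big)$ takes values in $[0,1]$, and exceeds $1/2$ where $h>L$. By (10) and (11), $\sum g(z_j)\le2n/L+4n\varepsilon$. So all but $Cn/L$ nodes are good.

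**Step 3: an extremal set.** Let $I$ maximize $L|I|-\mathcal E(I)$ over closed sets, and put
$$\Theta(z)=\prod_{i\in I}\frac{z-z_i}{1-\bar z_iz}.$$
Adding an orbit does not increase the objective, which gives the first inequality below. Neither does removing one, and summing over the orbits of $I$ gives the second:
$$|\Theta(z_j)|\le\varepsilon\ \text{ for all }j,\qquad L|I|\ge2\mathcal E(I).\tag{13}$$

**Step 4: the potential at a good node.** We claim that every good node $a$ satisfies
$$\sum_{i\in I}G_*(a,z_i)\ge L-C\log L.\tag{14}$$

Put $y=1-|a|^2\le L^3/n$, $\varphi(z)=(z-a)/(1-\bar az)$ and $x_j=|\varphi(z_j)|$. By (11),
$$\sum_j\mathsf K_a(z_j)\le n+2n\varepsilon L\le2n .$$
Since $\mathsf K_a=|1+\bar a\varphi|^2/y$, at most $8L^3$ nodes have $x_j\le1/2$.

Let $f(z)=\Theta(z)/(1-\bar az)$. For $\zeta$ in the disc and not a node, the residue theorem gives
$$f(\zeta)\psi(\zeta)=\sum_j\frac{z_jf(z_j)}{\zeta-z_j}+\frac1{2\pi i}\oint_{|u|=1}\frac{f(u)\psi(u)}{u-\zeta}\,du .$$
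Use (13), the bound $h(a)\le L$, and the identity
$$\frac{|1-\bar a\zeta|}{|1-\bar az|\,|z-\zeta|}=\frac{\mathsf K_a(z)}{|\varphi(z)-\varphi(\zeta)|}.$$
For $|\varphi(\zeta)|=r$, we obtain
$$|\Theta(\zeta)\psi(\zeta)|\le\varepsilon\sum_j\frac{\mathsf K_a(z_j)}{|x_j-r|}+\frac{n\varepsilon L}{1-r}.\tag{15}$$

Call $r\in(0,1/4]$ *admissible* if it is at distance at least $L^{-10}$ from every $x_j$. The circle $|\varphi|=r$ then avoids the nodes, encloses $a$, and has length at most $\pi y$. Since $|a|\ge1/2$, we have $|\zeta|\ge1/4$ on and inside it.

The function $\psi(\zeta)/\zeta$ has residue 1 at each node. Hence some point $\zeta$ of this circle has $|\psi(\zeta)|\ge1/(2y)$. At that point, (15) gives $|\Theta(\zeta)|\le L^{14}\varepsilon$.

Set $\Theta_0(x)=\prod_{i\in I}(x-x_i)/(1-x_ix)$. Möbius invariance of $\varrho$ gives $|\Theta_0(r)|\le|\Theta(\zeta)|$. So $|\Theta_0(r)|\le L^{14}\varepsilon$ for every admissible $r$.

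Consider the nonpositive subharmonic function $\log|\Theta_0(\xi^2)|$ on the half-disc $\{|\xi|<1/2,\ \operatorname{Im}\xi>0\}$. Harmonic measure from $i/L$ gives mass $O(1/L)$ to the arc, and has density at most $L/\pi$ on the diameter. The points of the diameter with inadmissible $\xi^2$ have total length at most $8L^3\cdot3L^{-5}$. Therefore
$$\log|\Theta_0(-L^{-2})|\le(1-C/L)(14\log L-L).$$

Finally, with $t=L^{-2}$ and $0\le x<1$,
$$1-\Big(\frac{x+t}{1+tx}\Big)^2\le(1-t^2)(1-x^2).$$
Thus $\sum_{i\in I}G_*(a,z_i)\ge-\log|\Theta_0(-t)|$, which proves (14).

**Step 5: conclusion.** For $T=J$ and $T=J^c$, positive semidefiniteness gives
$$\mathcal G(I,I)\ge2\sqrt2\,\mathcal G(I,T)-2\,\mathcal G(T,T).$$
Average the two inequalities. By Step 2 and (14), $\mathcal G(I,J)+\mathcal G(I,J^c)\ge nL-Cn\log L$. With (9), this gives
$$\mathcal E(I)\ge nL/\sqrt2-E-Cn\log L .$$
By (13), $L|I|-\mathcal E(I)\ge\mathcal E(I)$. The bound on $\sum\log N_i$ from Step 1 completes the proof. ∎

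#### Proof of Proposition 1(i)

Fix the number $n_1$ of real nodes and the number $n_2$ of conjugate pairs. Parametrize each pair by its node in the upper half-disc. Lebesgue measure on $F$ becomes
$$\frac{2^{n_2}}{n_1!\,n_2!}\prod_{i<j}|z_i-z_j|\,dz .$$

By the maximum principle in each variable, $\prod_{i<j}|1-z_i\bar z_j|$ is largest when all $|z_i|=1$. There it is the modulus of a Vandermonde determinant, so it is at most $n^{n/2}$ by Hadamard's inequality.

Let $\Pi$ be the product of $\varrho(z,\bar z)$ over the conjugate pairs. Since $\|F\|\ge1$, a given $J$ in (8) contributes at most
$$\frac{C^nn^n}{n_1!\,n_2!}\int_{\rm flat}\Pi\,e^{-E}\,dz\le C^nn^{n_2}\int_{\rm flat}\Pi\,e^{-E}\,dz.\tag{16}$$

Let $I$ be closed, with $k_1$ real nodes and $k_2$ pairs, and put $K=|I|=k_1+2k_2$. Fix the nodes outside $I$. The map $z_I\mapsto F$ is at most $k_1!\,k_2!$-to-one, and its image lies in a $K$-dimensional affine space. Let $D_I$ be its $K$-dimensional Jacobian, with $D_\emptyset=1$. By (10) and the area formula,
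$$\int_{\rm flat}D_I\,dz_I\le k_1!\,k_2!\,\omega_K\varepsilon^K\le C^nn^{K/2-k_2}\varepsilon^K,\tag{17}$$
where we used $\omega_Kn^{K/2}\le e^{\pi n}$.

Next we bound $D_I$ from below. Put $e_i(u)=1/(1-z_iu)$, so that $\partial F/\partial z_i=-uFe_i$. Writing $\operatorname{Gram}$ for a Gram determinant, we have $D_I^2=4^{k_2}\operatorname{Gram}(Fe_i)_{i\in I}$.

Since $\langle Fe_i\bar e_j\rangle=F(\bar z_j)/(1-z_i\bar z_j)$, Cauchy–Schwarz for exterior products gives
$$\operatorname{Gram}(Fe_i)_{i\in I}\ge\prod_{i\in I}|F(z_i)|^2\,\operatorname{Gram}(e_i)_{i\in I}.$$
Cauchy's determinant formula gives
$$\operatorname{Gram}(e_i)_{i\in I}=\prod_{i\in I}(1-|z_i|^2)^{-1}\prod_{i<j\in I}\varrho_{ij}^2 .$$

To control the values $F(z_i)$, use this formula for all $n$ nodes. The coefficient matrix of the polynomials $Fe_i$ has determinant $\pm\prod_{i<j}(z_i-z_j)$. Changing basis and using Hadamard's inequality with (10),
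$$\prod_{i=1}^n|F(z_i)|^{-1}=\operatorname{Gram}(u^l/F)_{0\le l<n}\le2^n .$$
Also, (11) gives $\sum_i\log_+|F(z_i)|\le n\|F\|+2\|F'\|\le4n$. Hence $\prod_{i\in I}|F(z_i)|\ge C^{-n}$ for every $I$. Since $1-|z_i|^2\le2N_i/n$, we conclude that
$$D_I\ge C^{-n}n^{K/2}\,\Pi\,e^{-\mathcal E(I)}\prod_{i\in I}N_i^{-1/2}.$$

Combining this with Lemma 5, on the flat set we have
$$\Pi\,e^{-E}\le\varepsilon^{n/\sqrt2}L^{Cn}\sum_{I\text{ closed}}\varepsilon^{-|I|}n^{-|I|/2}D_I\prod_{i\notin I}N_i^{-2}.$$
Integrate each term first over $z_I$, using (17). Each remaining pair then contributes at most $C/n$, and each remaining real node at most 2. So each term of the sum has integral at most $C^nn^{-n_2}$.

Insert this in (16). There are at most $(n+1)4^n$ choices of $(n_2,J,I)$, which proves (i). ∎

### A.6 Proof of Theorem 4

**Upper bounds.** The error event depends only on $b/\|b\|$. So the upper bound in (a) is Theorem 1(c) for Gaussian coefficients.

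For (b), write $\sqrt w=\mu+v$ with $\mu=\langle\sqrt w\rangle\le1$, and put $\eta=1/2-d$. On the error event, Lemma 1 gives
$$\tfrac12\|v\|^2\le1-\langle sw\rangle=2\mu\langle(1-s)v\rangle+\langle(1-s)v^2\rangle\le2\delta\|v\|+d\|v\|^2 .$$
Thus $\|v\|\le2\delta/\eta$, and so $1-\langle sw\rangle\le2\delta^2/\eta^2$. For small $\delta$, (2) then gives $\langle1/w\rangle\le1+9\delta^2/\eta^2$.

Apply Proposition 1(i) with $\varepsilon=3\delta/\eta$. Its hypothesis holds when $m\ge1+\log^3(1/\delta)$. Replacing $n$ by $m$ in the exponent changes only the constant $C_d$.

**Lower bounds.** Choose $M$ with $1/M\le s\le M$. In (b) we take $M=2$. By the Wiener–Lévy theorem, the Fourier coefficients $\ell_k$ of $\log s$ are absolutely summable. The whitening filter
$$F_0=\exp\Big(-\sum_{k\ge1}\ell_ku^k\Big)$$
has $|F_0|^2=e^{\ell_0}/s$ on the circle, and satisfies the hypotheses of Proposition 1(ii).

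Suppose that $\|F-F_0\|_\infty\le\varepsilon$ and $\theta:=M\varepsilon\le1/2$. Then $F=F_0(1+f)$, where $f$ is analytic, $f(0)=0$ and $\|f\|_\infty\le\theta$. Both $f$ and $1/(1+f)-1$ have mean zero. Also $\langle1/s\rangle=1+\langle(s-1)^2/s\rangle\ge1+\delta^2/M$.

Take $\varepsilon=c_M\delta$ with $c_M$ small. Then
$$\langle sw\rangle^2\langle1/w\rangle=\frac{(1+\|f\|^2)^2\,\langle s|1+f|^{-2}\rangle}{\langle s^{-1}|1+f|^2\rangle}\le\frac{(1+\theta^2)^2(1+4\delta\theta+4\theta^2)}{1+\delta^2/M-2M\delta\theta}<1 .$$
So every such filter produces an error. Proposition 1(ii) gives the lower bounds on $p_m$ in both (a) and (b). ∎
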